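\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Block-separable energies in almost linear time]
{Almost Linear Time Minimization of Block-Separable Energies of $p$-Laplace Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study convex energies that combine a smooth part of $p$-Laplace type,
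$1<p<\infty$, with arbitrary convex terms or constraints on vector-valued nodal
blocks of fixed size. For polynomially bounded data and every $\eta>0$, a
randomized multilevel method minimizes such an energy with $n$ unknowns and
couplings to any inverse polynomial accuracy, using $O(n^{1+\eta})$ arithmetic
operations and local proximal steps. This holds in every space dimension and for
jumping coefficients and exponents. It requires no grid hierarchy, and no
regularity or nondegeneracy of the solution. The result concerns worst-case
complexity in real arithmetic, and we make no claim of practical efficiency.
\end{abstract}

\maketitle

\section{Introduction}

Many nonsmooth partial differential equations lead, after discretization, to the
minimization of
\begin{equation}\label{eq:J}
 \Jcal(v)=\Jcal_0(v)+\sum_{i\in V}\varphi_i(v_i),\qquad v_i\in\R^q .
\end{equation}
Here $V$ is the set of grid vertices, $\Jcal_0$ is differentiable, and the
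$\varphi_i:\R^q\to\R\cup\{\infty\}$ are proper, convex, and lower
semicontinuous. They describe obstacles, friction laws, or the simplex
constraint of a multi-phase model. Our model for the smooth part is
\begin{equation}\label{eq:plap}
 \Jcal_0(v)=\sum_T\omega_T\,|\nabla v_T|^{p_T},\qquad \omega_T>0,\quad 1<p_T<\infty,
\end{equation}
where $\nabla v_T$ is the gradient of a piecewise linear function on the
element $T$.

Gr\"aser and Sander~\cite{GS} identified block-separable functionals as the
natural scope of the Truncated Nonsmooth Newton Multigrid (TNNMG) method. Their
examples include $p$-Laplace energies with obstacles as well as vector-valued
constraints. They prove global convergence without a rate, and they point to
experiments in which the cost grows linearly with the problem size. This raises
the question whether block-separability really permits such a cost in the worst
case, even when the smooth part degenerates and the nonsmooth terms couple
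several components.

Multigrid theory does not answer this question. For the scalar quadratic obstacle
problem, the global bounds for monotone multigrid deteriorate like a power of the
mesh size in three dimensions~\cite{Badea}; sharp mesh-dependent rates were
recently obtained by Park~\cite{Park}. For $p$-growth, the general theory of
subspace correction gives algebraic convergence~\cite{TaiXu}. Barrier methods
solve the $p$-Laplace equation in $O(\sqrt n\log n)$ Newton
steps~\cite{Loisel1}, and in nearly linear time under regularity
hypotheses~\cite{Loisel2}.

The strongest worst-case bounds come from graph algorithms. Scalar obstacle
problems for graph Laplacians can be solved in nearly linear time~\cite{CPW}. By
duality, scalar problems with convex edge and vertex terms are convex flow
problems, which can be solved in almost linear time when suitable barriers are
available~\cite{CKLPPS}. For $q>1$ there are fast solvers for block diagonally
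dominant linear systems~\cite{KLPSS}, and for certain mixed-norm multicommodity
flows with prescribed demands~\cite{ChenYe}. These results do not
cover~\eqref{eq:J} for $q>1$. A term $\varphi_i$ can be rigid in one direction
and flat in another, and these directions vary with the vertex and the iterate,
so the components cannot be treated separately.

In this paper we treat both difficulties together. For fixed $q$, exponents in a
compact subset of $(1,\infty)$, and polynomially bounded data, we show
that~\eqref{eq:J}--\eqref{eq:plap} on a shape-regular grid with $n$ vertices can
be minimized up to an error $n^{-a}$ with $O(n^{1+\eta})$ operations, for any
fixed $a,\eta>0$ and with high probability (Corollary~\ref{cor:fem}). The
constant does not depend on the $\varphi_i$, which are accessed only through
their proximal problems. Theorem~\ref{thm:main} gives the result for a more
general class of energies on arbitrary graphs. The method is different from
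TNNMG, and we do not prove a rate for TNNMG itself.

Our method is a greedy relaxation along multilevel search directions. Each
$\varphi_i$ is replaced locally by a linear function together with an ellipsoid on
which that function can be trusted. The degeneracy of $\Jcal_0$ is recorded by
one number per edge. These data define a norm of $\ell^1$ type, and we keep the
search directions stable in this norm while it changes. The point is that the two
kinds of data are hard for different reasons. The ellipsoids change arbitrarily,
but they live on vertices, so they can be aggregated along any tree. The edge
data determine the tree, but they are isotropic and can be arranged to only
increase.

Several ingredients are borrowed. The outer loop is the iterative refinement
of~\cite{AKPS}. Taking almost linearly many cheap steps in an $\ell^1$ geometry is
the strategy of~\cite{CKLPPS}. It was combined with monotone weights
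in~\cite{BrandInc}, and with vertex potentials and tree approximations of cuts
in~\cite{BrandDec}. Periodically rebuilt hierarchies of sparsifiers appear
in~\cite{CGHPS}, and random updating of weights in~\cite{KY}. Our smoothing of
$\varphi_i$ is a logarithmic Laplace transform, as in the universal and entropic
barriers~\cite{NN,BE}. What we add is a hierarchy that carries arbitrary,
changing vertex norms through all levels, and local models that reduce general
convex blocks to such norms. The only graph algorithm used without proof is the
static decomposition of~\cite{RST,Peng}.

Chapter~\ref{sec:class} describes the class of functionals, and
Chapter~\ref{sec:method} the method. Chapter~\ref{sec:conv} derives the
complexity bound from two statements about its components. The first of these, on
local models, is proved in Chapter~\ref{sec:local}. The second, on search
directions, occupies Chapters~\ref{sec:coarse} and~\ref{sec:hier}. An elementary
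regularization argument is deferred to the appendix.

\section{Block-separable functionals of $p$-Laplace type}\label{sec:class}

Let $(V,E)$ be a connected graph, possibly with parallel edges, and let $n$ be an
upper bound for $|V|+|E|$. We write $|\cdot|$ for Euclidean norms. Edges carry an
arbitrary orientation, and for $x\in(\R^q)^V$ and $e=(i,j)$ we set
$x_e=x_i-x_j$. The block size $q$ and two exponents $1<p_0\le p_1<\infty$ are
fixed throughout.

\begin{definition}
A \emph{growth function} is a map $\Phi:[0,\infty)\to[0,\infty)$ with
$\Phi(1)>0$ and
\[
 r^{p_0}\Phi(t)\le\Phi(rt)\le r^{p_1}\Phi(t)\qquad\text{for all } r\ge1,\ t\ge0 .
\]
\end{definition}

In particular $\Phi(0)=0$, and $\Phi(t)/t$ is increasing.

\begin{definition}\label{def:adm}
The functional~\eqref{eq:J} is \emph{admissible} with constants
$1\le\Lambda\le R$ and initial iterate $u^0\in\dom\Jcal$ if $\Jcal_0$ is
continuously differentiable and the following holds.
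\begin{enumerate}
\item For every $u$ there are growth functions $\Phi_{e,u}$ such that, with
$\Ecal_u(x)=\sum_{e\in E}\Phi_{e,u}(|x_e|)$,
\begin{equation}\label{eq:bregman}
 \Lambda^{-1}\Ecal_u(x)\le\Jcal_0(u+x)-\Jcal_0(u)-\inner{\Jcal_0'(u)}{x}\le\Ecal_u(x)
 \qquad\text{for all }x .
\end{equation}
\item There is a minimizer $u^*$, and $|u^*-u^0|$, $|\Jcal_0'(u^0)|$, and
$\Jcal(u^0)-\Jcal(u^*)$ are at most $R$. Moreover, $\Phi_{e,u}(1)$ and its
reciprocal are at most $(R+|u-u^0|)^{p_1}$ for all $e$ and $u$.
\end{enumerate}
\end{definition}

The first condition is the structural one, and it implies that $\Jcal_0$ is
convex. The second only limits the size of the data. It will cost nothing to take
for $R$ any fixed power of $n$.

We count operations on real numbers, including elementary functions and the
drawing of uniform random numbers. The algorithm is given $u^0$, $\Lambda$, and
$R$. It can evaluate $\Jcal_0$ and $\Jcal_0'$ at cost $O(n)$, and
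$\Phi_{e,u}(t)$ at cost $O(1)$. Finding the minimizer and the value of a local
problem
\begin{equation}\label{eq:prox}
 \min_{w\in\R^q}\ \varphi_i(w)+\tfrac{\kappa}{2}|w-z|^2,\qquad \kappa>0,\ z\in\R^q,
\end{equation}
counts as one operation. Problems of this form are also solved by the smoothers
based on first-order models in~\cite[Section~5.3]{GS}.

\begin{example}\label{ex:plap}
Consider~\eqref{eq:plap} on a connected shape-regular simplicial grid with element
diameters $h_T$, and let $p_T\in[p_-,p_+]\subset(1,\infty)$. The first-order
Taylor remainder of $|\cdot|^p$ at $X$ with increment $Y$ is comparable to
$(|X|+|Y|)^{p-2}|Y|^2$, see, e.g.,~\cite{DE}. Also, $h_T|\nabla x_T|$ is
comparable to the largest $|x_e|$ among the edges of $T$. We take one graph edge
$e$ for each edge of each element $T$, and set
\[
 \Phi_{e,u}(t)=C\,\omega_T\,\big(|\nabla u_T|+t/h_T\big)^{p_T-2}\,(t/h_T)^2 .
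\]
Then~\eqref{eq:bregman} holds with $p_0=\min\{p_-,2\}$ and $p_1=\max\{p_+,2\}$.
The constants $C$ and $\Lambda$ depend only on $p_\pm$, the dimension, and the
shape regularity, and not on the weights. Loads and Dirichlet conditions are
part of the $\varphi_i$.
\end{example}

\begin{example}
Suppose that $\Jcal_0$ is strongly convex with Lipschitz derivative in the
$H^1$ norm of a piecewise linear finite element space on a shape-regular grid. By
Korn's inequality this includes linear elasticity with a clamped boundary part.
The squared norm is equivalent to a weighted sum of the $|x_e|^2$ and the
$|x_i|^2$. Add a vertex $o$ joined to all others, let $\varphi_o$ be the indicator
function of $\{0\}$, and replace $\Jcal_0(v)$ by $\Jcal_0((v_i-v_o)_i)$.
Then~\eqref{eq:bregman} holds with $p_0=p_1=2$ and a mesh-independent $\Lambda$.
\end{example}

\begin{example}
The minimal surface integrand $(1+|\nabla v|^2)^{1/2}$ is covered if a bound
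$|\nabla u^*|\le G$ is known. Continue $(1+t^2)^{1/2}$ beyond $t=G$ by its
quadratic Taylor polynomial. This does not decrease the functional, it keeps
$u^*$ a minimizer, and it gives $p_0=p_1=2$ and $\Lambda=O((1+G)^3)$.
\end{example}

We do not obtain a mesh-independent $\Lambda$ for minimal surfaces without such a
bound, or for $p$-growth in the symmetric gradient with $p\ne2$. Total variation
is excluded.

\begin{remark}
It is essential that all components share the same edge functions. Suppose that
$q=3$ and that each component had its own graph Laplacian. Any system of linear
inequalities can be rewritten, with size proportional to its number of nonzero
coefficients, so that each relation involves three variables. Take one block per
relation, constrained to satisfy it, and one block per variable, constrained to
the line $\R(1,1,1)$. In the $\nu$-th graph, join each relation to its $\nu$-th
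variable. The energy can then be zero if and only if the system is feasible. The
enlarged class would thus contain general linear programming.
\end{remark}

\section{The multilevel relaxation method}\label{sec:method}

Fix $0<\theta\le1/10$. We call a positive number \emph{moderate} if it lies in
$[n^{-a},n^a]$ for a fixed exponent $a$. Constants $c,C>0$ may depend on $q$,
$p_0$, $p_1$, $\theta$, and such exponents. The number $n$ is assumed to be large
in terms of these quantities.

The method has two components. The first provides models of the nodal terms. We
call $f:\R^q\to\R$ \emph{$\lambda$-regular}, $0<\lambda\le1$, if it is
$\lambda$-strongly convex, has a $\lambda^{-1}$-Lipschitz derivative, and if $f$,
its conjugate $f^*$, and their derivatives can be evaluated at cost $O(1)$. This
notion is symmetric in $f$ and $f^*$. Define
\[
 \hat f(z)=\log\int_{\R^q}\exp\big(\inner yz-f^*(y)\big)\,dy .
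\]

\begin{lemma}\label{lem:model}
There are $c,C,\xi_0>0$, depending only on $q$, such that the following holds for
every $\lambda$-regular $f$. We have
\begin{equation}\label{eq:close}
 |\hat f-f|\le C\log(2/\lambda).
\end{equation}
For $z\in\R^q$ and $0<\xi\le\xi_0$ one can compute, with
$O(\xi^{-2q}+\log(2/\lambda))$ operations, an invertible $B\in\R^{q\times q}$ and
a $g\in\R^q$ such that
\begin{align}
 \hat f(z+x)&\le\hat f(z)+\inner gx+C\xi^2&&\text{if }|Bx|\le\xi,\label{eq:upper}\\
 f(z+x)&\ge f(z)+\inner gx+c|Bx|-C&&\text{for all }x .\label{eq:lower}
\end{align}
\end{lemma}

We call $(B,g)$ a \emph{model of $f$ at $z$}. The second component provides search
directions.

\begin{definition}
A \emph{network} is a connected graph with a capacity $c_e>0$ on each edge and a
pair $(B_i,g_i)\in\R^{q\times q}\times\R^q$ at each vertex. Each $B_i$ is zero or
invertible, and at least one is invertible. Vertices and edges are called
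\emph{terms}. We set
\[
 N_i(x)=|B_ix_i|,\qquad N_e(x)=c_e|x_e|,\qquad
 \|x\|=\sum_{\text{terms }j}N_j(x),\qquad \|g\|_*=\max_{\|x\|\le1}\inner gx .
\]
An \emph{update} replaces the pair at one vertex, or inserts one edge, possibly
together with one new end vertex. A random term \emph{covers} a vector $\psi$ if
it equals $j$ with probability at least $N_j(\psi)$, for every term $j$.
\end{definition}

\begin{theorem}\label{thm:dir}
Fix $\vartheta,a>0$ and let $s$ be large. Suppose that a network receives at most
$s$ updates, which may depend on all earlier outputs. Suppose that it always has
at most $s$ terms, with capacities in $[s^{-a},s^a]$. There is a randomized
procedure that stores a vector $x$, initially zero. At the start and after each
update it selects an implicitly represented vector $\psi$ and reports
$\sigma=-\inner g\psi\ge0$. It has the following properties.
\begin{enumerate}
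\item Before each update one may add a multiple of $\psi$ to $x$, read one block
of $x$, and draw a random term that covers $\psi$, conditionally on the past.
\item With probability at least $1-s^{-a}$ we have $\|g\|_*\le s^\vartheta\sigma$
at all times.
\item The total work, including writing out $x$ at the end, is
$O(s^{1+\vartheta})$.
\end{enumerate}
\end{theorem}

One cycle of the method acts on a pair of functionals
\begin{equation}\label{eq:pair}
 F(x)=\sum_{i\in V}f_i(x_i),\qquad \Ecal(x)=\sum_{e\in E}\Phi_e(|x_e|).
\end{equation}
The $f_i$ are $\lambda$-regular with $f_i(0)=0$ and moderate $\lambda$. The
$\Phi_e$ are growth functions with moderate $\Phi_e(1)$. The aim is to make $F$
negative while keeping $\Ecal$ small. The parameters are
\[
 \alpha=\lceil n^\theta\rceil,\qquad \rho=\alpha^{-5},\qquad \xi=\alpha^{-4},\qquad
 K=n\alpha^8,\qquad M=\xi K=n\alpha^4 .
\]

\medskip\noindent\textbf{Cycle.}
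\begin{enumerate}
\item Set $x=0$. For each vertex set $z_i=0$ and compute a model $(B_i,g_i)$ of
$f_i$ at $z_i$. For each edge find, by doubling or halving, a $t_e$ with
$1\le\Phi_e(t_e)\le2^{p_1}$, and set $c_e=\Phi_e(t_e)/t_e$.
\item Repeat $K$ times:
 \begin{enumerate}
 \item Take $\psi$ and $\sigma$ from Theorem~\ref{thm:dir}. If
 $\sigma<\alpha^{-2}$, leave the loop.
 \item Replace $x$ by $x+\rho\psi$.
 \item Draw a term that covers $\psi$, and \emph{refresh} it. For a vertex $i$,
 set $z_i=x_i$ and compute a new model at $z_i$. For an edge $e$, replace $t_e$ by
 $t_e+\xi/c_e$, and then raise $c_e$ to $\Phi_e(t_e)/t_e$.
 \end{enumerate}
\item Return $x$.
\end{enumerate}

\medskip
A capacity is raised by inserting a parallel edge, and drawing any copy of $e$
counts as drawing $e$. We use Theorem~\ref{thm:dir} with $s=2K\le n^2$ and
$\vartheta=\theta/2$, so that $s^\vartheta\le\alpha$.

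\section{Global convergence and complexity}\label{sec:conv}

We first show that a cycle recovers a fraction $\alpha^{-4}$ of the available
descent.

\begin{theorem}\label{thm:cycle}
A cycle takes $O(n\alpha^{8q+8})$ operations. Suppose that there is an $x^*$ with
$F(x^*)\le-M$ and $\Ecal(x^*)\le M$. Then, for any fixed $a$ and with probability
at least $1-n^{-a}$, the result satisfies
\[
 F(x)\le-n,\qquad \Ecal(x)\le CM .
\]
\end{theorem}

\begin{proof}
\emph{Capacities and work.} We always have $\Phi_e(t_e)\ge1$. A refresh multiplies
$t_e$ by $1+\xi/\Phi_e(t_e)\le2$. Since $(1+r)^{p_1}\le1+2^{p_1}r$ on $[0,1]$, it
increases $\Phi_e(t_e)$ by at most $2^{p_1}\xi$. Hence at all times
\begin{equation}\label{eq:budget}
 \sum_e\Phi_e(t_e)\le2^{p_1}(n+\xi K)\le CM .
\end{equation}
It follows that $t_e$ and $c_e$ stay moderate. A refresh multiplies $c_e$ by at
least $(1+\xi/(CM))^{p_0-1}$, so the inserted capacities are moderate too. Thus
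Theorem~\ref{thm:dir} applies, at a cost of $O(K\alpha)$. The at most $K+n$ models
cost $O(\xi^{-2q})=O(\alpha^{8q})$ each. This proves the work bound.

\emph{Movement between refreshes.} For a vertex or edge $j$ of the original graph,
split the steps into \emph{periods}, each of which ends with a refresh of $j$ or
with the end of the cycle. The data of $j$ are constant during a period. Let
$\psi^m$ be the direction in step $m$, and let $r_m=N_j(\psi^m)\le1$. Given the
past, $j$ is refreshed in step $m$ with probability at least $r_m$. Because
$e^r(1-r)\le1$, for each $m_0$ the process
\[
 Z_m=\exp\Big(\sum_{l=m_0}^m r_l\Big)\cdot
 \mathbf 1\{j\text{ is not refreshed in steps }m_0,\dots,m\}
\]
is a nonnegative supermartingale that starts at $1$. It reaches $e^{\alpha-1}$
with probability at most $e^{1-\alpha}$. We exclude these events for all $j$ and
$m_0$, and also the failure of Theorem~\ref{thm:dir}(2). Their total probability
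is at most $n^{-a}$. Now the $r_m$ sum to at most $\alpha$ over any period,
including its last step. Therefore
\begin{equation}\label{eq:drift}
 \sum_{m\text{ in one period of }j}N_j(\rho\psi^m)\le\rho\alpha=\xi .
\end{equation}

\emph{The edge energy.} By~\eqref{eq:drift}, $x_e$ moves by at most $\xi/c_e$
during a period. By induction, $|x_e|\le t_e$ at the start of each period, and
$|x_e|\le2t_e$ at all times. So~\eqref{eq:budget} gives $\Ecal(x)\le CM$. Since
$\Phi_e(t)/t$ increases, we have $c_et\le\Phi_e(t_e)+\Phi_e(t)$ for all $t\ge0$.
Consequently,
\begin{equation}\label{eq:witness}
 \sum_ec_e|x_e-x^*_e|\le3\sum_e\Phi_e(t_e)+\Ecal(x^*)\le CM .
\end{equation}

\emph{The loop runs $K$ times.} We apply~\eqref{eq:upper} to the displacement of
each vertex in each of its periods, which~\eqref{eq:drift} permits. There are at
most $K+n$ such periods. The linear terms add up to the sum of $-\rho\sigma$ over
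all steps. Hence
\[
 \sum_i\big(\hat f_i(x_i)-\hat f_i(0)\big)\le-K\rho\alpha^{-2}+C\xi^2(K+n)\le-n\alpha+Cn .
\]
With~\eqref{eq:close} we get $F(x)\le-n\alpha+Cn\log n\le-n$.

\emph{The loop is left early.} Then $\|g\|_*\le\alpha\sigma\le\alpha^{-1}$.
By~\eqref{eq:drift} we have $|B_i(x_i-z_i)|\le\xi$, so Lemma~\ref{lem:model} gives
\begin{align*}
 f_i(x_i)&\le f_i(z_i)+\inner{g_i}{x_i-z_i}+C\log n,\\
 f_i(x_i^*)&\ge f_i(z_i)+\inner{g_i}{x_i^*-z_i}+c|B_i(x_i-x_i^*)|-C .
\end{align*}
Let $S=\sum_i|B_i(x_i-x_i^*)|$. Subtracting, summing, and using~\eqref{eq:witness}
yields
\begin{align*}
 F(x)&\le F(x^*)+\inner g{x-x^*}-cS+Cn\log n\\
 &\le-M+\alpha^{-1}(S+CM)-cS+Cn\log n\le-M/2\le-n .\qedhere
\end{align*}
\end{proof}

Under damping, $\Ecal$ shrinks faster than the descent in $F$. This turns the
crude approximation of Theorem~\ref{thm:cycle} into geometric convergence.

\begin{theorem}\label{thm:main}
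Fix $q$, $1<p_0\le p_1<\infty$, and $\eta>0$, and let $p_0'=p_0/(p_0-1)$. There is
a randomized algorithm that, given an admissible functional and
$0<\varepsilon\le1$, returns a $v\in\dom\Jcal$ such that
\[
 \Jcal(v)\le\min\Jcal+\varepsilon
\]
with probability at least $1-1/n$. It uses at most
\[
 C\,\Lambda^{p_0'}\big(n^{1+\eta}+(R/\varepsilon)^\eta\big)
\]
operations, where $C$ depends only on $q$, $p_0$, $p_1$, and $\eta$.
\end{theorem}

\begin{proof}
We may assume $u^0=0$ and $\eta\le1$. As $n$ is only an upper bound, we may
increase it so that it is large and at least $(R/\varepsilon)^{\eta/2}$. It then
suffices to prove the bound $C\Lambda^{p_0'}n^{1+\eta}$, and $R$, $\Lambda$,
$\varepsilon$ are moderate. Set $\theta=\eta/(8q+9+5p_0')$.

Lemma~\ref{lem:reg} in the appendix provides a functional
$\tilde\Jcal=\Jcal_0+\sum_i\tilde\varphi_i$ with $\lambda$-regular nodal terms and
moderate $\lambda$. Write $\delta(u)=\tilde\Jcal(u)-\min\tilde\Jcal$. By that
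lemma, $\delta(0)\le2R$, and it suffices to decrease $\delta$ until
$\delta(u)\le\varepsilon/2$. The lemma also shows that $1+|u|$, and hence
$\Phi_{e,u}(1)$, remains moderate along the way.

Given an iterate $u$ and a moderate $\Gamma>0$, let
\[
 H(x)=\inner{\Jcal_0'(u)}x+\sum_i\big(\tilde\varphi_i(u_i+x_i)-\tilde\varphi_i(u_i)\big).
\]
We run a cycle with $F=(\Lambda M/\Gamma)H$ and $\Ecal=(M/\Gamma)\Ecal_u$. These
functionals have the form~\eqref{eq:pair}.

Suppose that $\delta(u)\ge\Gamma$, and let $u+y$ minimize $\tilde\Jcal$.
By~\eqref{eq:bregman},
\[
 H(y)\le-\Gamma-\Lambda^{-1}\Ecal_u(y)\le-\Lambda^{-1}\big(\Gamma+\Ecal_u(y)\big).
\]
Put $x^*=\Gamma y/(\Gamma+\Ecal_u(y))$. Convexity and $H(0)=0$ give
$H(x^*)\le-\Gamma/\Lambda$, and the growth condition gives
$\Ecal_u(x^*)\le\Gamma$. So Theorem~\ref{thm:cycle} applies. Outside its
exceptional event, the result $x$ satisfies $H(x)\le-\Gamma/(\Lambda\alpha^4)$ and
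$\Ecal_u(x)\le C\Gamma$. With
\[
 t=(\Lambda\alpha^5)^{-1/(p_0-1)},\qquad \tau=t^{p_0}=(\Lambda\alpha^5)^{-p_0'},
\]
we obtain
\begin{equation}\label{eq:descent}
 \tilde\Jcal(u+tx)-\tilde\Jcal(u)\le tH(x)+t^{p_0}\Ecal_u(x)\le(-\alpha+C)\,\tau\Gamma\le-\tau\Gamma .
\end{equation}

The algorithm starts with $u=0$ and $\Gamma=R$. After each cycle it accepts $u+tx$
if the energy has dropped by at least $\tau\Gamma$. It halves $\Gamma$ after a
rejection, and also after $\lceil2/\tau\rceil$ acceptances with the same $\Gamma$.
It stops when $\Gamma\le\varepsilon/4$. The number of cycles is
$O(\tau^{-1}\log n)$, which is moderate. So with probability at least $1-1/n$ no
exceptional event occurs. In that case $\delta(u)\le2\Gamma$ holds throughout.
Indeed, a rejection implies $\delta(u)<\Gamma$ by~\eqref{eq:descent}, and
$\lceil2/\tau\rceil$ acceptances reduce $\delta$ by at least $2\Gamma$. Hence
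$\delta(u)\le\varepsilon/2$ at the end. The total work is
$O(\Lambda^{p_0'}n\alpha^{8q+8+5p_0'}\log n)=O(\Lambda^{p_0'}n^{1+\eta})$.
\end{proof}

For finite element energies the result takes the following form.

\begin{corollary}\label{cor:fem}
Let $\Jcal$ be given by~\eqref{eq:J}--\eqref{eq:plap} on a connected shape-regular
simplicial grid in $\R^d$ with $n$ vertices, where
$p_T\in[p_-,p_+]\subset(1,\infty)$ and $h_T,\omega_T\in[n^{-a},n^a]$. Suppose that
a minimizer $u^*$ exists and that $u^0\in\dom\Jcal$ is known, with $|u^0|$,
$|u^*|$, and $\Jcal(u^0)-\Jcal(u^*)$ at most $n^a$. Then for every $\eta>0$ one
can find, with probability at least $1-1/n$ and with $O(n^{1+\eta})$ operations, a
$v$ such that $\Jcal(v)\le\Jcal(u^*)+n^{-a}$. The constant depends only on $d$,
$q$, $p_\pm$, $a$, $\eta$, and the shape regularity.
\end{corollary}

\begin{proof}
The graph of Example~\ref{ex:plap} has $O(n)$ edges. Since $|p_T-2|\le p_1-1$,
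the second condition of Definition~\ref{def:adm} holds with $R=n^{O(1)}$. Apply
Theorem~\ref{thm:main} with a sufficiently small exponent in place of $\eta$.
\end{proof}

The energy error also controls the error of $v$, because~\eqref{eq:bregman} and
the optimality of $u^*$ give
$\Ecal_{u^*}(v-u^*)\le\Lambda(\Jcal(v)-\Jcal(u^*))$.

\begin{remark}
The proof allows any step that does not increase $\tilde\Jcal$ to be inserted
between two cycles, such as a TNNMG step. The bound on the number of cycles is
unaffected.
\end{remark}

\section{Construction of local models}\label{sec:local}

The matrix $B$ will describe the shape of an approximate subdifferential of $f$,
and $g$ will be a point well inside such a set.

\begin{proof}[Proof of Lemma~\ref{lem:model}]
All constants in this proof depend only on $q$. Let
\[
 h(y)=f(z)+f^*(y)-\inner yz .
\]
This function is convex, and with $y_0=f'(z)$ it satisfies
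\begin{equation}\label{eq:hquad}
 \tfrac\lambda2|y-y_0|^2\le h(y)\le\tfrac1{2\lambda}|y-y_0|^2 .
\end{equation}
Since $\hat f(z)-f(z)=\log\int e^{-h}$, this proves~\eqref{eq:close}.

\emph{The matrix.} We round the convex set $Y=\{h\le1\}$ by the shallow-cut
ellipsoid method~\cite[Sections~3.3 and~4.6]{GLS}. Given an ellipsoid containing
$Y$, pass to coordinates in which it is the unit ball, and test the $2q$ points
$\pm e_\nu/(2q)$. If all lie in $Y$, then $Y$ contains the concentric ball of
radius $1/(2q^{3/2})$. Otherwise $h'$ at a point outside $Y$ yields a cut, and
with it an enclosing ellipsoid whose volume is smaller by a constant factor.
By~\eqref{eq:hquad} this ends after $O(\log(2/\lambda))$ steps. We obtain
coordinates $y=y_1+B^Tw$ in which
\[
 \{|w|\le1\}\subset Y\subset\{|w|\le C\}.
\]
From now on we regard $h$ as a function of $w$. It vanishes at a point of $Y$ and
exceeds $1$ outside $Y$, so convexity gives $h(w)\ge c|w|-C$. The probability
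density $\mu$ proportional to $e^{-h}$ therefore satisfies
\begin{equation}\label{eq:mu}
 \mu\ge c\ \text{ on }\{|w|\le1\},\qquad \mu(w)\le Ce^{-c|w|},\qquad \int h\,\mu\le C .
\end{equation}

\emph{The vector.} Let $\bar w$ be the mean of $\mu$. We approximate $\int e^{-h}$
and $\int we^{-h}$ by Riemann sums of width $\xi$ on $[-1/\xi,1/\xi]^q$, using
$O(\xi^{-2q})$ points. To bound the error, write
$e^{-h}=\int_0^\infty e^{-t}\,\mathbf 1_{\{h\le t\}}\,dt$. The set $\{h\le t\}$ is
convex and lies in a ball of radius $C(1+t)$ about the origin. Its boundary thus
meets at most $C((1+t)/\xi)^{q-1}$ cells, and it contributes an error of at most
$C\xi(1+t)^q$. The part outside the cube is $O(e^{-c/\xi})$. The quotient
$\tilde w$ of the two sums therefore satisfies $|\tilde w-\bar w|\le C\xi$. We set
$g=y_1+B^T\tilde w$.

\emph{The upper bound.} For $|Bx|\le\xi\le\xi_0$, the tail bound in~\eqref{eq:mu}
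gives
\[
 \hat f(z+x)-\hat f(z)-\inner gx=\log\int e^{\inner{w-\tilde w}{Bx}}\mu(w)\,dw
 \le|\bar w-\tilde w|\,|Bx|+C|Bx|^2\le C\xi^2 .
\]

\emph{The lower bound.} By~\eqref{eq:mu} we can write
$\mu=\gamma\mu_0+(1-\gamma)\mu_1$, where $\mu_0$ is uniform on the unit ball,
$\mu_1$ is a probability density, and $\gamma\in(0,\frac12]$ is a constant. The
mean $w_1$ of $\mu_1$ satisfies $\bar w=(1-\gamma)w_1$. For $|w|\le1$, convexity
and Jensen's inequality give
\[
 h(\bar w+\gamma w)\le\gamma h(w)+(1-\gamma)h(w_1)\le1+\int h\,\mu\le C .
\]
If $\xi_0$ is small, then $h\le C$ on the ball of radius $\gamma/2$ about
$\tilde w$. For every $w$, with the corresponding $y$, we have
\[
 f(z+x)\ge\inner y{z+x}-f^*(y)=f(z)+\inner gx+\inner{w-\tilde w}{Bx}-h(w).
\]
Maximizing over that ball proves~\eqref{eq:lower}.
\end{proof}

\section{Coarse corrections}\label{sec:coarse}

In this chapter we construct one coarsening step for a changing network. The
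notation $\Ot$ hides fixed powers of $\log s$.

\subsection{Replacing the graph by a tree}

For a set $Q$ of vertices, let $\partial Q$ be the set of edges with exactly one
end in $Q$, and let $c_Q=\sum_{e\in\partial Q}c_e$. A \emph{decomposition tree} is
a rooted tree whose nodes are vertex sets. The root is $V$, the children of a node
partition it, and the leaves are the singletons, which we identify with the
vertices. The edge from $Q$ to its parent $Q^+$ gets the capacity $c_Q$.

We use the following theorem of R\"acke, Shah, and T\"aubig~\cite{RST}, with the
running time due to Peng~\cite{Peng}; see also~\cite{LRW}.

\begin{theorem}\label{thm:rst}
Fix $a>0$. For a connected graph with at most $s$ edges and capacities in
$[s^{-a},s^a]$, a randomized algorithm computes with $\Ot(s)$ operations a
decomposition tree of depth $\Ot(1)$. With probability at least $1-s^{-a}$ it has
the following property, where $\beta=\Ot(1)$. Every $b\in\R^V$ with $\sum_ib_i=0$
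and $|\sum_{i\in Q}b_i|\le c_Q$ for all nodes $Q$ is the divergence of a flow whose
modulus on each edge $e$ is at most $\beta c_e$.
\end{theorem}

The theorem is usually stated for integer capacities, with the probability
expressed through the actual number of vertices. Scaling and rounding the
capacities, and temporarily attaching pendant vertices, gives the form above.
Adding nodes to the tree preserves the property. We remove repeated nodes and
insert unions of siblings, so that the tree is binary and still has depth
$\Ot(1)$.

\begin{lemma}\label{lem:tree}
If the tree has the property of Theorem~\ref{thm:rst}, then every $x\in(\R^q)^V$
has an extension $y$ to all nodes with
\[
 \sum_{Q\ne V}c_Q|y_Q-y_{Q^+}|\le\sqrt q\,\beta\sum_ec_e|x_e| .
\]
\end{lemma}

\begin{proof}
Let $q=1$. By linear programming duality, the smallest possible left-hand side is
the maximum of $\inner bx$ over the vectors $b$ in Theorem~\ref{thm:rst}. Writing
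$b$ as a divergence and summing by parts bounds this by $\beta\sum_ec_e|x_e|$. For
general $q$, extend each component separately.
\end{proof}

\subsection{Aggregates}

Now let the graph be that of a network, and fix an integer $k\ge2$. Let $Q$ be a
node with at most $k$ vertices. The \emph{terms below $Q$} are the edges of the
subtree rooted at $Q$ and the vertices $i\in Q$. There are at most $3k$ of them.
For a vector $y$ on the nodes of this subtree, let $\|y\|_Q$ be the sum of
$N_j(y)$ over these terms.

The next lemma replaces the whole subtree by one vertex. It matters that the
constant in~(2) does not depend on $k$, since it will be multiplied over all
levels.

\begin{lemma}\label{lem:agg}
With $O(k^4)$ operations one can compute a linear map $E_Q$ from $\R^q$ to vectors
on the subtree with $(E_Qz)_Q=z$, a matrix $B_Q$, a probability distribution
$\pi_Q$ on the terms below $Q$, and a basis $\Psi_Q$ of the space $\{y:y_Q=0\}$,
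such that
\begin{enumerate}
\item $N_j(E_Qz)\le\pi_Q(j)\,|B_Qz|$ for all $z$ and all terms $j$ below $Q$;
\item $|B_Qy_Q|\le C\|y\|_Q$ for all $y$;
\item $\|\psi\|_Q=1$ for $\psi\in\Psi_Q$, and the coefficients of any $y$ with
$y_Q=0$ in this basis have absolute sum at most $Ck\|y\|_Q$.
\end{enumerate}
Here $C$ depends only on $q$. The matrix $B_Q$ is zero if $B_i=0$ for all
$i\in Q$, and invertible otherwise.
\end{lemma}

\begin{proof}
The Euclidean seminorm $\|y\|_2=(\sum_jN_j(y)^2)^{1/2}$ satisfies
\begin{equation}\label{eq:l2}
 \|y\|_2\le\|y\|_Q\le\sqrt{3k}\,\|y\|_2 .
\end{equation}
The tree capacities are positive, so it is a norm on $\{y_Q=0\}$. This space has
dimension at most $2kq$. Take an orthonormal basis and rescale it to
$\|\psi\|_Q=1$. Then~\eqref{eq:l2} and the Cauchy--Schwarz inequality give~(3).

If all $B_i$ vanish, let $E_Q$ be the constant extension, $B_Q=0$, and $\pi_Q$
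arbitrary. Otherwise $\|\cdot\|_Q$ is a norm, and we construct an approximate
Auerbach basis for the values at the root. For $\nu=1,\dots,q$ choose
$\ell_\nu\ne0$ orthogonal to $y^1_Q,\dots,y^{\nu-1}_Q$. Let $y^\nu$ minimize
$\|y\|_Q$ on the hyperplane $\inner{\ell_\nu}{y_Q}=1$ up to a factor $2$. To find
it, run the projected subgradient method in the norm $\|\cdot\|_2$, starting at the
point of the hyperplane with the least such norm. By~\eqref{eq:l2}, $O(k^2)$ steps
suffice, each of cost $O(k^2)$. After rescaling $y^\nu$ and $\ell_\nu$ we have
\[
 \|y^\nu\|_Q=1,\qquad\inner{\ell_\nu}{y^\nu_Q}=1,\qquad
 |\inner{\ell_\nu}{y_Q}|\le2\|y\|_Q\quad\text{for all }y .
\]
The matrix $(\inner{\ell_\nu}{y_Q^{\nu'}})$ is triangular, with unit diagonal and
entries of modulus at most $2$. So every $z$ has a unique expansion
$z=\sum_\nu\zeta_\nu(z)y_Q^\nu$, and $|\zeta(y_Q)|\le C\|y\|_Q$. Now~(1) and~(2)
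hold with
\[
 E_Qz=\sum_\nu\zeta_\nu(z)y^\nu,\qquad B_Qz=q\,\zeta(z),\qquad
 \pi_Q(j)=\frac1q\sum_\nu N_j(y^\nu).\qedhere
\]
\end{proof}

We define the load $g_Q$ by $\inner{g_Q}z=\sum_{i\in Q}\inner{g_i}{(E_Qz)_i}$.

\subsection{The coarse network}\label{sec:two}

To \emph{build} on a network $\Gcal$ means to compute a decomposition tree, the
lists $\partial Q$, and the data of Lemma~\ref{lem:agg} for all nodes with at most
$k$ vertices. Afterwards $\Gcal$ receives updates, while the tree stays fixed.
Vertices and edges inserted since the build are \emph{new}, and the others are
\emph{old}. An old vertex is \emph{touched} if its pair has been replaced or if it
is an end of a new edge.

A tree node is \emph{open} if it contains more than $k$ vertices or a touched
vertex. The maximal nodes that are not open are the \emph{aggregates}. They contain
no touched vertices, so their precomputed data remain valid. This is our
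counterpart of truncation: a block whose data have changed is taken out of its
aggregate.

Let $\Hcal$ be the network that consists of the tree together with the new
vertices and edges. Leaves and new vertices carry their current pairs, and inner
nodes carry zero. The \emph{coarse network} $\Gcal'$ arises from $\Hcal$ by
deleting the proper descendants of each aggregate $Q$ and giving $Q$ the pair
$(B_Q,g_Q)$. We denote its loads by $g'$.

A vector $x'$ on $\Gcal'$ extends to a vector $Ex'$ on $\Hcal$ by applying $E_Q$ in
each aggregate. Restricting $Ex'$ to the vertices of $\Gcal$ defines the
prolongation $Px'$. Each block row of $P$ has at most one nonzero block, and
\begin{equation}\label{eq:galerkin}
 \inner g{Px'}=\inner{g'}{x'} .
\end{equation}
The \emph{local directions} of $\Gcal$ are the elements of $\Psi_Q$, for all current
aggregates $Q$, extended by zero to $\Hcal$ and restricted to $\Gcal$.

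\begin{lemma}\label{lem:stable}
Suppose that the tree has the property of Theorem~\ref{thm:rst}. Let $\sigma\ge0$
bound $|\inner g\psi|$ for all local directions $\psi$. Then
\[
 \|g\|_*\le C\beta\,\big(\|g'\|_*+k\sigma\big).
\]
\end{lemma}

\begin{proof}
Let $\|x\|_\Gcal\le1$. Lemma~\ref{lem:tree}, applied to the old edges, extends $x$
to a $y$ on $\Hcal$ with $\|y\|_\Hcal\le C\beta$. Let $x'$ be the restriction of
$y$ to $\Gcal'$. Distinct aggregates have disjoint sets of terms below them, so
Lemma~\ref{lem:agg}(2) gives $\|x'\|_{\Gcal'}\le C\beta$. The difference $y-Ex'$ is
a sum of vectors $r^Q$, each supported on the subtree of an aggregate $Q$ and zero
at its root. By parts~(1) and~(2) of that lemma, $\|r^Q\|_Q\le C\|y\|_Q$. Part~(3)
and~\eqref{eq:galerkin} now give
\[
 \inner gx=\inner{g'}{x'}+\sum_Q\inner g{r^Q}
 \le C\beta\|g'\|_*+Ck\sigma\sum_Q\|y\|_Q .
\]
The last sum is at most $\|y\|_\Hcal$.
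\end{proof}

\begin{lemma}\label{lem:cover}
A term that covers a given local direction can be drawn with $\Ot(k)$ operations.
A random term of $\Gcal'$ that covers $x'$ can be converted, with $\Ot(k)$
operations, into a random term of $\Gcal$ that covers $Px'$.
\end{lemma}

\begin{proof}
We first produce a term of $\Hcal$ that covers the corresponding vector $y$ on
$\Hcal$. For $y\in\Psi_Q$, draw $j$ with probability $N_j(y)$. For $y=Ex'$, keep
the given term, unless it is an aggregate $Q$. In that case replace it by a draw
from $\pi_Q$. This covers $y$ by Lemma~\ref{lem:agg}(1).

If the term obtained is a tree edge $(Q,Q^+)$, replace it by an old edge
$e\in\partial Q$, drawn with probability $c_e/c_Q$ by binary search in a
precomputed table. If it is an inner node, return an arbitrary term. Otherwise
keep it. The nodes $Q$ with $e\in\partial Q$ correspond to the edges of the tree
path between the ends of $e$. So an old edge $e$ is returned with probability at
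least
\[
 \sum_{Q:\,e\in\partial Q}c_Q|y_Q-y_{Q^+}|\,\frac{c_e}{c_Q}\ge c_e|y_e| .
\]
The remaining terms of $\Gcal$ are also terms of $\Hcal$, with the same $N_j$.
\end{proof}

Finally we record how $\Gcal'$ changes. Suppose that $\Gcal$ has at most $m\ge k$
terms at the build. At each depth, at most $m/k$ nodes have more than $k$
vertices. So $\Gcal'$ starts with $\Ot(m/k)$ terms, and the build costs
$\Ot(mk^4)$ operations.

An update of $\Gcal$ touches at most two vertices. We open their ancestors from
the top down. To open an aggregate that is not a leaf, insert its two children into
$\Gcal'$, with their tree edges and pairs, and then set its own pair to zero. To
open a leaf, give it its own pair. Then pass the update itself on to $\Gcal'$.
Thus one update of $\Gcal$ causes $\Ot(1)$ updates of $\Gcal'$. No edge of $\Gcal'$
is ever deleted, so the construction can be iterated.

\section{Maintaining the multilevel hierarchy}\label{sec:hier}

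\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Fix an integer $L>5/\vartheta$ and let $k=\lceil s^{1/L}\rceil$. Let $\Gcal_0$ be
the given network. For $0\le l<L$ let $\Gcal_{l+1}$ be the coarse network of
$\Gcal_l$, with prolongation $P_l$. We build on $\Gcal_l$ at the start, and again
whenever the number of updates of $\Gcal_0$ is a multiple of $k^{L-l-1}$. This
creates $\Gcal_{l+1}$ anew. All coarser levels are due at the same moment and are
built in turn.

\emph{Sizes.} Since $L$ is fixed, an update of $\Gcal_0$ causes $\Ot(1)$ updates on
every level. If $\Gcal_l$ has $\Ot(k^{L-l})$ terms, then $\Gcal_{l+1}$ starts with
$\Ot(k^{L-l-1})$ terms, and it gains $\Ot(k^{L-l-1})$ more before it is replaced.
By induction, $\Gcal_l$ always has $\Ot(k^{L-l})$ terms.

A tree capacity lies between the smallest capacity and the sum of all capacities.
So on every level the capacities are bounded above and below by powers of $s$, and
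hence of $k$. We apply Theorem~\ref{thm:rst} with a size parameter of at least $k$
and a sufficiently large exponent. Then all $O(s)$ trees have the stated property,
with probability at least $1-s^{-a}$. Each build uses fresh random numbers, and the
property holds for all vectors at once. It is therefore harmless that the updates
depend on earlier outputs.

\emph{Selecting a direction.} The network $\Gcal_L$ has $\Ot(1)$ terms. As its local
directions we take a basis of its whole space, constructed as in
Lemma~\ref{lem:agg}(3) after each update. We keep the numbers $|\inner g\chi|$ in a
heap, for the local directions $\chi$ of all levels, each paired with the loads of
its own level. Such a number does not change while its aggregate exists. Opening an
aggregate exchanges $O(k)$ entries.

Let $\sigma$ be the largest entry, attained by $\chi$ on level $l$. We select
\[
 \psi=\pm P_0\cdots P_{l-1}\chi ,
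\]
with the sign for which $\inner g\psi=-\sigma$, using~\eqref{eq:galerkin}. The
loads of $\Gcal_L$ have dual norm $\Ot(1)\,\sigma$. Applying
Lemma~\ref{lem:stable} $L$ times gives
$\|g\|_*\le\Ot(k)\,\sigma\le s^\vartheta\sigma$ on level $0$, which is~(2). A term
that covers $\psi$ is obtained by applying Lemma~\ref{lem:cover} level by level.

\emph{Storing the iterate.} We keep an array $\bar x^l$ on each level and represent
$x=x^0$ through
\[
 x^L=\bar x^L,\qquad x^l=\bar x^l+P_lx^{l+1}.
\]
Reading a block of $x^l$ costs $\Ot(1)$, because a block row of $P_l$ has at most
one nonzero block. Adding a multiple of $\psi$ changes $\Ot(k)$ entries of one
array. New vertices get the entry zero.

Opening an aggregate $Q$ on level $l$ changes only the at most $k$ rows of $P_l$
that belong to $Q$. We read these blocks of $x^l$ before and after the opening, and
correct $\bar x^l$ by the difference. By induction from the coarsest level, updates
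then leave all existing blocks of every $x^l$ unchanged. Before a build, let $l$ be
the finest level that is due. We write out $x^l$, store it in $\bar x^l$, and start
the coarser arrays at zero. This proves~(1).

\emph{Work.} Apart from the builds, an update and the operations in~(1) cost
$\Ot(k)$. On level $l$ there are $O(k^{l+1})$ builds, each of cost
$\Ot(k^{L-l+4})$. The total is $\Ot(k^{L+5})=O(s^{1+\vartheta})$, which is~(3).
\end{proof}

\appendix
\section{Regularization of the nodal terms}

The regularization below serves only to keep all quantities polynomially bounded.

\begin{lemma}\label{lem:reg}
Let $\Jcal$ be admissible with $u^0=0$, and let $R$ and $\varepsilon\le1$ be
moderate. There are explicit moderate $\lambda_1,\lambda_2$ such that
\begin{equation}\label{eq:reg}
 \tilde\varphi_i(z)=\min_w\Big\{\varphi_i(w)+\frac{\lambda_1}2|w|^2+\frac1{2\lambda_2}|z-w|^2\Big\}
\end{equation}
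is $\lambda$-regular with moderate $\lambda$, and such that
$\tilde\Jcal=\Jcal_0+\sum_i\tilde\varphi_i$ satisfies
$\tilde\Jcal(0)-\min\tilde\Jcal\le2R$. If $\tilde\Jcal(u)\le\tilde\Jcal(0)$, then
$1+|u|$ is moderate, and the vector $w$ of minimizers in~\eqref{eq:reg} for $z=u_i$
satisfies
\[
 \Jcal(w)-\min\Jcal\le\tilde\Jcal(u)-\min\tilde\Jcal+\varepsilon/2 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:bregman}, the Taylor remainder of $\Jcal_0$ at $0$ takes values in
$[0,nR^{p_1}(2r+2)^{p_1}]$ on the ball of radius $r+1$. It is convex, so on the
ball of radius $r$ we have $|\Jcal_0'|\le\Theta:=R+nR^{p_1}(2r+2)^{p_1}$. Choose
\[
 \lambda_1=\frac{\varepsilon}{2R^2},\qquad r=2\sqrt{R/\lambda_1}+1\ge R,\qquad
 \lambda_2=\frac{\varepsilon^2}{128R\,\Theta^2}.
\]
The conjugate
$\tilde\varphi_i^*=(\varphi_i+\frac{\lambda_1}2|\cdot|^2)^*+\frac{\lambda_2}2|\cdot|^2$
is $\lambda_2$-strongly convex and has a $(\lambda_1^{-1}+\lambda_2)$-Lipschitz
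derivative. The value and the derivative of $\tilde\varphi_i$, or of
$\tilde\varphi_i^*$, follow from one problem~\eqref{eq:prox}. This proves
regularity.

Let $u$ be arbitrary and $w$ as in the statement. Both $\Jcal_0$ and
$\sum_i\varphi_i$ lie above their linearizations at $u^*$, with slopes
$\Jcal_0'(u^*)$ and $-\Jcal_0'(u^*)$. Since $\lambda_2\Theta^2\le1$, it follows that
\begin{align*}
 \tilde\Jcal(u)&\ge\Jcal(u^*)+\inner{\Jcal_0'(u^*)}{u-w}+\frac{\lambda_1}2|w|^2+\frac{|u-w|^2}{2\lambda_2}\\
 &\ge\Jcal(u^*)-1+\frac{\lambda_1}2|w|^2+\frac{|u-w|^2}{4\lambda_2}.
\end{align*}
Together with $\tilde\Jcal(0)\le\Jcal(0)\le\Jcal(u^*)+R$, this gives
$\tilde\Jcal(0)-\min\tilde\Jcal\le2R$. If $\tilde\Jcal(u)\le\tilde\Jcal(0)$, it also
gives $|w|\le r-1$ and $|u-w|\le\sqrt{8R\lambda_2}=\varepsilon/(4\Theta)$. Hence
$|u|\le r$, and
\[
 \Jcal(w)\le\tilde\Jcal(u)+|\Jcal_0(w)-\Jcal_0(u)|\le\tilde\Jcal(u)+\varepsilon/4 .
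\]
Finally,
$\min\tilde\Jcal\le\tilde\Jcal(u^*)\le\Jcal(u^*)+\lambda_1R^2/2=\min\Jcal+\varepsilon/4$.
\end{proof}

\end{document}
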